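# ONE, TWO, OR $n$: THE HOLONOMY OF MUON'S FIXED-POLAR FIBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which losses can be changed without Muon noticing? At one state, the spectrum and orientation of a gradient can vary freely while its polar factor stays fixed. We require this variation to come from a second loss on an open set of states. We classify the possibilities for every strictly convex quadratic on $m\times n$ matrices with $m\ge n\ge10$, and find exactly three cases. If two polar updates have different curvature, the second loss is locally a function of the first. If all polar updates have the same curvature but the Hessian is not scalar, it can depend on exactly one more quantity, the nuclear norm of the original gradient. If the Hessian is scalar, it can depend on all $n$ singular values. The proof identifies the ambiguity with the normal holonomy of the Stiefel manifold in the Hessian metric and determines the holonomy orbits. For a scalar Hessian, these orbits are the isospectral fixed-polar fibers. Any anisotropy enlarges them to ellipsoids or hyperplane sections of ellipsoids. The first case extends to nonquadratic losses through a test on a single Hessian, and it separates regularized softmax regression from least squares.

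## 1 INTRODUCTION

Muon updates a weight matrix along an approximate polar factor of its momentum (Jordan et al., 2024). For a candidate $G=PS$, the ideal update keeps $P$ and discards the positive-definite factor $S$. Anonymous (2027) studies the discarded information through the *fixed-polar fiber*, the set of candidates $PRSR^\top$ with $R$ orthogonal. That paper shows that two points of one fiber can disagree about whether spectral flattening lowers the loss. Its intervention replaces the candidate by hand at a frozen state.

Our question is whether a loss can perform the intervention: *for which losses can the discarded factor be changed throughout a region, so that the new candidates are again gradients?* We allow the spectrum to change along with the orientation. Replacing a loss $L$ by an increasing function of $L$ always works, but it only rescales the gradient. Any other solution has different level sets and the same ideal Muon update.

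The requirement is an overdetermined system of differential equations, so solutions should be rare. Rarity does not decide the matter for any particular loss, however, and least squares turns out to have an extra solution. We therefore seek the complete list of exceptions.

The main idea is to move the state only in directions orthogonal to every candidate with the current polar factor. When such a path brings the polar factor back to its initial value, the discarded factor may have changed. These changes form a group, and its invariants are the functions on which a second loss may depend. This leads to three results:

- **A classification with no genericity assumption.** Every strictly convex quadratic with $m\ge n\ge10$ has one, two, or $n$ independent invariants, according to an explicit condition on its Hessian. Each exceptional quadratic has a smooth, strongly convex twin with different level sets (Section 3).
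- **A geometric meaning for the fiber.** The fixed-polar fiber is the holonomy orbit of an isotropic loss. We determine the orbits for all other positive-definite Hessians (Section 4).
- **A criterion for general losses.** One Hessian can rule out nontrivial twins near a minimum of a smooth loss, and everywhere for an analytic, strongly convex loss. A variant covers nonconvex losses with a frozen momentum buffer (Section 5).

## 2 Related work

**Muon and the discarded spectrum.** Anonymous (2027) introduces the fiber and varies the candidate while the loss stays fixed. Shumaylov et al. (2026) report that updates with random singular values train about as well as Muon. Gonon et al. (2026) and Shulgin et al. (2026) analyze polar steps on quadratics. The latter use the fact that all full-rank polar updates have equal curvature for a one-sided Hessian acting on the shorter dimension. We show that equal curvature is also the exact condition for a quadratic to have a nontrivial twin.

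**Recovery from partial information.** Phases of linear measurements can determine a signal up to scale (Hayes et al., 1980; Chen & Ng, 2021). The gradient norm determines a smooth convex function that is bounded below, up to a constant (Boulmezaoud et al., 2018). Here the observation is the matrix phase of the gradient. The existence of twins in the isotropic case follows from the gradient formula for orthogonally invariant functions (Lewis, 1995).

**Normal holonomy.** Our main external tool is the normal holonomy theorem of Olmos (1990). Heintze & Olmos (1992) compute the normal holonomy of isotropy orbits of symmetric spaces, which covers our scalar case. Theorems that force transitive normal holonomy are known for complete complex submanifolds (Console et al., 2011) and for certain homogeneous submanifolds (Olmos & Riaño-Riaño, 2015). The manifolds here are arbitrary invertible linear images of a real Stiefel manifold, and they need not be homogeneous. We know of no earlier determination of their holonomy orbits.

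## 3 A quadratic loss has one, two, or $n$ invariants

We first define what it means for two losses to look the same to Muon, and then state the classification.

### 3.1 Polar twins and balanced curvature

Throughout, $m\ge n\ge10$; wide blocks are handled by transposition. Unmarked inner products are Frobenius. Let $\mathrm{Sym}$ denote the symmetric $n\times n$ matrices, and set

$$\mathrm{St}=\{P\in\mathbb R^{m\times n}:P^\top P=I\},\qquad \mathcal T_P=\{X:P^\top X+X^\top P=0\}.$$

The tangent space $\mathcal T_P$ is the orthogonal complement of $P\,\mathrm{Sym}$. A state $W$ is *full-rank* if $G=\nabla L(W)$ has rank $n$. In that case $G=PS$ for unique $P\in\mathrm{St}$ and $S\succ0$.

Let $g$ be continuously differentiable on an open set of full-rank states. We call $g$ *compatible* with $L$ if

$$\nabla g(W)=P(W)\,T(W),\qquad T(W)\in\mathrm{Sym}. \tag{1}$$

We call it a *polar twin* if also $T(W)\succ0$, so that the two gradients have the same polar factor. If $g$ is compatible, then $L+\epsilon g$ is a twin on any relatively compact open subset for small $\epsilon$. It therefore suffices to classify compatible functions.

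A self-adjoint operator $H$ on $\mathbb R^{m\times n}$ is *scalar* if it is a multiple of the identity. We call it *balanced* if $\langle P,H[P]\rangle$ is constant on $\mathrm{St}$.

**Lemma 1** (Balanced operators)**.** *The operator $H$ is balanced if and only if $H[X]=BX+XA$ for symmetric $A,B$, with $B=0$ when $m>n$. In that case,*

$$H[P]=PA_P,\qquad A_P=P^\top BP+A. \tag{2}$$

### 3.2 The classification and a global twin

After a translation, a strictly convex quadratic is $L(W)=\frac12\langle W,H[W]\rangle$ up to a constant, with $H\succ0$.

**Theorem 2** (All polar twins of a quadratic)**.** *Let $H\succ0$. A continuously differentiable function on an open set of full-rank states is compatible with $L$ if and only if, near every regular state in its domain, it is a continuously differentiable function of the following invariants.*

| Case | Hessian | Invariants | Regular states |
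|---|---|---|---|
| (a) | Not balanced | $L$ | All full-rank states |
| (b) | Balanced, not scalar | $L$ and $\lVert G\rVert_*$ | $G$ and $H[P]$ linearly independent |
| (c) | Scalar | $\sigma_1(G),\dots,\sigma_n(G)$ | Distinct singular values |

Regular states are open and dense in each case. The domain may be arbitrarily small, and the second loss need not be quadratic or convex. No Hessian produces between three and $n-1$ independent invariants, whatever its symmetries or eigenvalue multiplicities.

The separable model $H[X]=BXA$ used by Anonymous (2027) falls in case (a) whenever its factors are positive definite and neither is scalar. Least squares has $H[X]=XA$, where $A\succ0$ is the input second-moment matrix. With at least as many outputs as inputs, it falls in case (b) unless the inputs are whitened. The extra invariant can then be seen directly:

$$\nabla_W\lVert WA\rVert_*=PA,\qquad \operatorname{polar}(PA)=P.$$

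Thus a polar step on this least-squares loss is also a polar step on the nuclear norm of its gradient. The ambiguity persists among globally smooth losses.

**Proposition 3** (A strongly convex twin)**.** *For every balanced $H\succ0$, there is a smooth, strongly convex loss $g$ on $\mathbb R^{m\times n}$ whose gradient has the same polar factor as $\nabla L$ at every state. On a nonempty open set, the two gradients are not parallel. If $H$ is not scalar, they also have no common basis of right singular vectors there.*

Momentum-free ideal Muon produces identical iterates on $L$ and $g$ for every initialization and every prescribed step-size schedule.

## 4 The fixed-polar fiber is a holonomy orbit

To prove that the list in Theorem 2 is complete, we study paths along which every compatible function is constant.

### 4.1 Neutral paths transport the discarded factor

Consider all pairs $(P,S)\in\mathcal N=\mathrm{St}\times\mathrm{Sym}$, including those with indefinite $S$. The state with gradient $PS$ is $w(P,S)=H^{-1}[PS]$. On the subset $S\succ0$, the map $w$ is a diffeomorphism onto the full-rank states. A path in $\mathcal N$ is *neutral* if

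$$\dot w=H^{-1}[\dot PS+P\dot S]\in\mathcal T_P. \tag{3}$$

By Equation (1), a compatible function is constant along neutral paths with $S\succ0$ in its domain.

Give $\mathbb R^{m\times n}$ the Euclidean inner product $\langle X,Y\rangle_H=\langle X,H[Y]\rangle$. The normal space of $\mathrm{St}$ at $P$ is then $H^{-1}[P\,\mathrm{Sym}]$. Hence $\mathcal N$ is the normal bundle, with fiber metric

$$(S,T)_P=\langle PS,H^{-1}[PT]\rangle.$$

Equation (3) says that the normal vector $w$ has a tangential derivative, which is the definition of parallel transport in the normal bundle. Transport around contractible loops at $P$ gives the restricted normal holonomy group $\Phi_P$, which acts on $\mathrm{Sym}$ by linear isometries.

**Theorem 4** (Holonomy orbits)**.** *Let $H\succ0$, $P\in\mathrm{St}$, and $S\in\mathrm{Sym}$. In the three cases of Theorem 2, the orbit $\Phi_PS$ is, respectively,*

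$$\begin{aligned}
&\text{(a)}\quad\{S':(S',S')_P=(S,S)_P\},\\
&\text{(b)}\quad\{S':(S',S')_P=(S,S)_P,\ \operatorname{tr}S'=\operatorname{tr}S\},\\
&\text{(c)}\quad\{RSR^\top:R\in O(n)\}.
\end{aligned}$$

Case (c) is the fixed-polar fiber. For an isotropic loss, neutral motion thus reproduces the orientation intervention of Anonymous (2027). In case (a), it preserves only the loss value $\frac12(S,S)_P$.

### 4.2 An extra invariant would have too many zeros

The proof compares two bounds on a polynomial degree. If the orbits were smaller than stated, Olmos's theorem would supply an extra polynomial invariant of degree at most eight. Its gradient $T(S)$ would have degree at most seven.

On the other hand, the shape operator of $S$ acquires a kernel whenever two eigenvalues satisfy $s_i+s_j=0$. This kernel does not depend on $H$. It forces the off-diagonal entries of $T(S)$, or suitable differences of them, to vanish on $n-2\ge8$ hyperplanes. These polynomials must then vanish identically, which leaves only the known invariants. Appendix A gives the full argument.

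## 5 From quadratics to general losses

The conclusion of case (a) follows from a rank condition on finitely many Lie brackets, so it survives perturbation.

**Theorem 5** (A test on one Hessian)**.** *Let $L$ be smooth near a critical point whose Hessian is positive definite and not balanced.*

1. *The critical point has a neighborhood in which every compatible function, on any open set of full-rank states, has gradient parallel to $\nabla L$.*
2. *If $L$ is also real-analytic and strongly convex on $\mathbb R^{m\times n}$, this neighborhood can be the whole space. Every continuously differentiable $g$ on $\mathbb R^{m\times n}$ that is a twin on the full-rank states then equals $\phi\circ L$ with $\phi$ strictly increasing.*

Theorem 2 shows that the conclusion can fail for every positive-definite Hessian that the test excludes.

Part 2 also bears on the comparison of Anonymous (2027). With gradient candidates, the length-matched comparator is $C=\sqrt n\,G/\lVert G\rVert_F$, and the advantage of flattening is $L(W-\eta C)-L(W-\eta P)$. All the global twins in part 2 have the same comparator and the same advantage sign, at every full-rank state and step size.

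For an example, take ridge-regularized softmax regression with at least ten classes and ten features. With inputs $x_i$ and predicted probabilities $p_i$ at the minimizer, the Hessian is

$$H[X]=\lambda X+\sum_iQ_iXx_ix_i^\top,\qquad Q_i=\operatorname{diag}(p_i)-p_ip_i^\top.$$

Suppose the sum equals $BX+XA$. It vanishes on every $X=\mathbf 1v^\top$, which forces $A$ to be scalar. A partial trace over classes then shows that $\sum_i\operatorname{tr}(Q_i)x_ix_i^\top$ is scalar. Theorem 5 therefore applies unless this weighted second-moment matrix is exactly isotropic.

With the momentum buffer frozen, Muon's candidate is a positive multiple of $\nabla L(W)+M_0$ for a constant matrix $M_0$. This is the gradient of a linearly tilted loss.

**Corollary 6** (Nonconvex losses with a frozen buffer)**.** *Let $L$ be real-analytic on a connected open set, and suppose its Hessian at one state is positive definite and not balanced. For almost every $M_0$, every function compatible with $L+\langle M_0,\cdot\rangle$ has gradient parallel to $\nabla L+M_0$.*

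## 6 Conclusion

For strictly convex quadratics with $m\ge n\ge10$, a second loss can change the gradient direction while preserving the polar update exactly when all polar updates have the same curvature. Apart from the isotropic case, the only additional invariant is the nuclear norm of the gradient. The fixed-polar fiber is the smallest of three possible types of holonomy orbit.

These results concern exact polar factors and give no stability estimate under numerical error. The bound $n\ge10$ comes from the degree comparison, and we do not claim it is optimal. We have not classified indefinite quadratics or nonquadratic losses with balanced Hessians.

## AI USE AND REPRODUCIBILITY STATEMENT

An AI system derived the results and wrote this paper. It contains no experiments, and the proofs have not been machine-checked. Appendix A.1 states the geometric theorems on which the proofs rely.

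## REFERENCES

Anonymous. Beyond singular values: Geometry and numerical fidelity in Muon. Under review at ICLR, 2027.

J. Berndt, S. Console, and C. Olmos. *Submanifolds and Holonomy*. CRC Press, second edition, 2016.

T. Z. Boulmezaoud, P. Cieutat, and A. Daniilidis. Gradient flows, second-order gradient systems and convexity. *SIAM Journal on Optimization*, 28, 2018.

J. Chen and M. K. Ng. Signal reconstruction from phase-only measurements: Uniqueness condition, minimal measurement number and beyond. arXiv:2109.04365, 2021.

S. Console, A. J. Di Scala, and C. Olmos. A Berger type normal holonomy theorem for complex submanifolds. *Mathematische Annalen*, 351, 2011.

A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

M. H. Hayes, J. S. Lim, and A. V. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 28, 1980.

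E. Heintze and C. Olmos. Normal holonomy groups and s-representations. *Indiana University Mathematics Journal*, 41, 1992.

S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Technical blog, 2024.

S. Kobayashi and K. Nomizu. *Foundations of Differential Geometry*, volume I. Interscience, 1963.

A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 2, 1995.

T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *Journal of the Mathematical Society of Japan*, 18, 1966.

C. Olmos. The normal holonomy group. *Proceedings of the American Mathematical Society*, 110, 1990.

C. Olmos and R. Riaño-Riaño. Normal holonomy of orbits and Veronese submanifolds. *Journal of the Mathematical Society of Japan*, 67, 2015.

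E. Shulgin, S. Laing, A. Orvieto, and P. Richtárik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton–Schulz. arXiv:2610.30280, 2026.

Z. Shumaylov et al. Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181, 2026.

H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Transactions of the American Mathematical Society*, 180, 1973.

## A Proofs of the classification

We collect the geometric facts, derive the algebraic constraints, and then treat the three cases.

### A.1 Cited facts and a low-degree invariant

Write $\mathfrak h_P$ for the Lie algebra of $\Phi_P$. Velocities of neutral paths are called *horizontal*.

**(F1) Curvature.** The normal curvature operators at $P$ belong to $\mathfrak h_P$. By the Ricci equation, two normal vectors $S,T$ have commuting shape operators exactly when $(R^\perp(X,Y)S,T)_P=0$ for all tangent $X,Y$ (Berndt et al., 2016).

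**(F2) Analytic holonomy.** For a real-analytic connection, the horizontal vector fields and their iterated brackets span, at $(P,S)$, the horizontal space plus the vertical space $\mathfrak h_PS$ (Kobayashi & Nomizu, 1963, Section II.10; Nagano, 1966).

**(F3) Orbit theorem.** The orbits of a family of smooth vector fields are immersed submanifolds tangent to all iterated brackets (Sussmann, 1973). Hence the differential of a continuously differentiable function that is constant along the fields annihilates those brackets.

**(F4) Normal holonomy theorem.** The restricted normal holonomy group of a connected Euclidean submanifold is compact. The normal space is an orthogonal sum of a fixed subspace and irreducible subspaces. On each of the latter, the group acts as the connected isotropy group of an irreducible Riemannian symmetric space (Olmos, 1990).

**(F5) Invariants.** Such an isotropy representation is transitive on spheres if the symmetric space has rank one. Its invariant polynomials restrict isomorphically to the Weyl-invariant polynomials on a Cartan subspace (Helgason, 1984, Section II.5). Its Weyl group is irreducible. In rank at least two, the second basic invariant has degree $3,4,5,6$, or $8$ (Humphreys, 1990, Section 3.7).

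Let $\Pi_P$ be the Frobenius projection onto $\mathcal T_P$. Define self-adjoint operators on $\mathcal T_P$ by

$$h[X]=\Pi_PH[X],\qquad \ell_S[X]=\Pi_P(XS).$$

Here $h\succ0$. For constant $S$, the derivative of the normal field $H^{-1}[PS]$ along $X$ is $H^{-1}[XS]$. Its $H$-inner product with $Y\in\mathcal T_P$ is $\langle\ell_S[X],Y\rangle$, so its shape operator is $-h^{-1}\ell_S$. By (F1),

$$T\perp\mathfrak h_PS\quad\Longrightarrow\quad \ell_Sh^{-1}\ell_T=\ell_Th^{-1}\ell_S. \tag{4}$$

Orthogonality in $\mathrm{Sym}$ always refers to $(\cdot,\cdot)_P$.

**Lemma 7** (Degree bound)**.** *Let $\mathcal V\subseteq\mathrm{Sym}$ be a $\Phi_P$-invariant subspace of dimension at least two, with orthogonal projection $\pi$. Suppose $\Phi_P$ is not transitive on its unit sphere. Then there is a polynomial map $T:\mathrm{Sym}\to\mathcal V$ of degree at most seven with two properties:*

1. *The pair $S,T(S)$ satisfies the identity in Equation (4) for every $S$.*
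2. *The vectors $T(S)$ and $\pi S$ are independent for a dense set of $S$.*

*Proof.* We first find an invariant polynomial $\psi$ on $\mathcal V$, of degree at most eight, that is not constant on the unit sphere. If $\mathcal V$ is reducible, take the squared norm of the projection onto a proper nonzero invariant subspace. Otherwise, (F4) and (F5) identify $\mathcal V$ with an isotropy representation of rank at least two. Take its second basic invariant. It is homogeneous and algebraically independent of the squared norm, so it is not constant on the sphere.

Let $T$ be the gradient of $\psi\circ\pi$ in the fiber metric. Invariance gives $T(S)\perp\mathfrak h_PS$, which proves the first property. The polynomial $T(S)\wedge\pi S$ is not identically zero, because the sphere is connected and $\psi$ is not constant on it. This proves the second. □

### A.2 Balanced operators

We use the following implication twice. Suppose that

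$$\langle uv^\top,H[u'v'^\top]\rangle=0\quad\text{whenever }u\perp u'\text{ and }v\perp v'. \tag{5}$$

The left side defines a bilinear form $b$ in the matrices $uu'^\top$ and $vv'^\top$. The matrices $uu'^\top$ with $u\perp u'$ span the traceless matrices, so $b$ vanishes on pairs of traceless matrices. Consequently, for some $A$ and $B$,

$$b(Y,Z)=\langle B,Y\rangle\operatorname{tr}Z+\operatorname{tr}Y\,\langle A,Z\rangle.$$

Self-adjointness of $H$ gives $b(Y,Z)=b(Y^\top,Z^\top)$, so we may replace $A,B$ by their symmetric parts. Thus Equation (5) implies $H[X]=BX+XA$.

*Proof of Lemma 1.* Suppose $H$ is balanced. For orthonormal families $u_i,v_i$, the curvature of $\sum_i\epsilon_iu_iv_i^\top$ is independent of the signs $\epsilon_i$. Its coefficient of $\epsilon_1\epsilon_2$ therefore vanishes, which is Equation (5). Hence $H[X]=BX+XA$, and

$$\langle P,H[P]\rangle=\operatorname{tr}(P^\top BP)+\operatorname{tr}A.$$

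If $m>n$, constancy makes the sums of the $n$ largest and $n$ smallest eigenvalues of $B$ equal. Then $B$ is scalar and can be absorbed into $A$. The converse and Equation (2) follow by substitution, using $PP^\top=I$ when $m=n$. □

We need two further facts about a balanced operator. First,

$$h=\ell_{A_P}. \tag{6}$$

This is immediate when $B=0$. When $m=n$, write $X=PK$ with $K$ skew-symmetric. The matrices $(P^\top BP)K$ and $K(P^\top BP)$ have the same skew part, which gives the identity.

Second, if $H$ is not scalar, then $A_P$ is nonscalar for a dense set of $P$. Otherwise, analyticity makes $A_P$ scalar on a whole component of $\mathrm{St}$. Its trace is constant, so $P^\top BP$ is constant there. This forces $B$, and then $A$, to be scalar.

### A.3 Two constraints in a singular frame

A *frame* consists of orthonormal bases $u_1,\dots,u_m$ and $v_1,\dots,v_n$. It lies over $P=\sum_{i\le n}u_iv_i^\top$. Put

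$$K_{ij}=u_iv_j^\top-u_jv_i^\top,\qquad Z_{ai}=u_av_i^\top\qquad(i,j\le n<a).$$

The $K_{ij}$ with $i<j$ and the $Z_{ai}$ form an orthogonal basis of $\mathcal T_P$. Write $T_{ij}=v_i^\top Tv_j$. Since $\Pi_P(u_iv_l^\top)=K_{il}/2$, we obtain

$$2\ell_T[K_{ij}]=(T_{ii}+T_{jj})K_{ij}+\sum_{l\ne i,j}(T_{jl}K_{il}-T_{il}K_{jl}),\qquad \ell_T[Z_{ai}]=\sum_lT_{il}Z_{al}. \tag{7}$$

For $S=\sum_is_iv_iv_i^\top$, the operator $\ell_S$ is diagonal in this basis. Its eigenvalue is $(s_i+s_j)/2$ on $K_{ij}$ and $s_i$ on $Z_{ai}$.

**Wall constraint.** Let $T(S)$ be the map from Lemma 7. Then

$$s_i+s_j=0\quad\Longrightarrow\quad \ell_{T(S)}[K_{ij}]\in\mathbb R\,h[K_{ij}]. \tag{8}$$

Indeed, $\ker\ell_S=\mathbb RK_{ij}$ on a dense subset of this hyperplane, which we call a wall. Applying Equation (4) to $K_{ij}$ puts $h^{-1}\ell_T[K_{ij}]$ in that kernel. Continuity extends the conclusion to the whole wall.

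**Diagonal constraint.** Suppose all $s_i>0$, and let $T=\sum_it_iv_iv_i^\top$ satisfy the identity in Equation (4). Multiplying that identity on both sides by $\ell_S^{-1}$ shows that $\ell_T\ell_S^{-1}$ commutes with $h$. This operator is diagonal, with eigenvalues

$$\nu_{ij}=\frac{t_i+t_j}{s_i+s_j}\ \text{ on }K_{ij},\qquad \nu_i=\frac{t_i}{s_i}\ \text{ on }Z_{ai}.$$

Two basis vectors $X,Y$ therefore have the same eigenvalue whenever $\langle X,H[Y]\rangle\ne0$. If all $\nu_{ij}$ equal one number $\nu$, then every pairwise sum of the numbers $t_i-\nu s_i$ vanishes, and so $T=\nu S$.

### A.4 Proof of Theorem 4

Parallel transport is an isometry that conjugates holonomy groups. In cases (a) and (b), it therefore suffices to prove the required transitivity at one point in each component of $\mathrm{St}$.

**Case (a).** Fix orientations of the two bases. The corresponding frames form a connected analytic manifold lying over one component of $\mathrm{St}$, and every component arises this way. We claim that some such frame satisfies one of two conditions:

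- (α) $\langle K_{ij},H[K_{kl}]\rangle\ne0$ for all distinct $i,j,k,l$.
- (β) $m>n$, and $\langle K_{ij},H[Z_{n+1,i}]\rangle\ne0$ for all $i\ne j$.

If none of the analytic functions in (α) vanishes identically, their product is nonzero somewhere, and (α) holds.

Otherwise, take one that vanishes identically. We can flip the signs of $u_i$ and $u_k$ independently, restoring the orientation with a fifth basis vector. The part that is odd in both signs gives $\langle u_iv_j^\top,H[u_kv_l^\top]\rangle=0$ in every frame. This is Equation (5), so $H[X]=BX+XA$. Since $H$ is not balanced, $m>n$ and $B$ is not scalar. The functions in (β) equal $-u_j^\top Bu_{n+1}$, and none vanishes identically. Hence (β) holds somewhere.

Fix such a frame, lying over $P$. Suppose $\Phi_P$ is not transitive on the unit sphere of $\mathrm{Sym}$, and take $T(S)$ from Lemma 7 with $\mathcal V=\mathrm{Sym}$. Restrict to matrices $S$ that are diagonal in the frame.

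Under either condition, $h[K_{ij}]$ has a nonzero component along a basis vector that is absent from $\ell_T[K_{ij}]$ in Equation (7). Equation (8) therefore forces $\ell_T[K_{ij}]=0$ on the wall $s_i+s_j=0$.

It follows that, for $i\ne l$, the polynomial $T_{il}(s)$ vanishes on each wall $s_i+s_j=0$ with $j\ne i,l$. These are $n-2\ge8$ distinct hyperplanes, and the polynomial has degree at most seven. Thus $T_{il}\equiv0$, and $T(S)$ is diagonal.

Now take all $s_i>0$ and apply the diagonal constraint. Under (α), disjoint pairs have equal $\nu_{ij}$, and any two pairs are disjoint from some third pair. Under (β), $\nu_i=\nu_{ij}=\nu_j$ for all $i\ne j$. In both cases, $T(S)$ is parallel to $S$.

Conditions (α) and (β) are open, so the same argument applies to all nearby frames over the same $P$. Hence $T(S)$ is parallel to $S$ on a nonempty open subset of $\mathrm{Sym}$. This contradicts Lemma 7.

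**Case (b).** By Equation (2), $w(P,A_P)=P$, whose derivative is tangential. The section $A_P$ is therefore parallel. Moreover, $(S,A_P)_P=\langle PS,P\rangle=\operatorname{tr}S$, so transport preserves the trace. It remains to prove transitivity on the unit sphere of $\mathcal V=A_P^\perp$.

In the given component, choose $P$ with $A_P$ nonscalar. Choose a frame over $P$ in which every off-diagonal entry $a_{ij}$ of $A_P$ is nonzero. Such frames exist because each entry is a nonzero analytic function of the oriented basis $v_1,\dots,v_n$. Suppose transitivity fails, and take $T(S)$ from Lemma 7. For diagonal $S$ and $i\ne j$, set

$$\tau_{ij}(s)=T_{ij}(s)/a_{ij}.$$

By Equations (6)–(8), at each point of the wall $s_i+s_j=0$, all the numbers $\tau_{il}$ and $\tau_{jl}$ with $l\ne i,j$ are equal.

Fix distinct $i,k,l$. The polynomial $\tau_{ik}-\tau_{il}$ vanishes on the $n-3$ walls $s_i+s_j=0$ with $j\notin\{i,k,l\}$. It also vanishes on the wall $s_k+s_l=0$. These are again $n-2\ge8$ hyperplanes, so the polynomial is zero. Since $\tau_{ij}=\tau_{ji}$, all the $\tau_{ij}$ equal one polynomial $\tau$.

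The matrix $T'=T-\tau A_P$ is thus diagonal. It satisfies the identity in Equation (4), because $\ell_{A_P}=h$. Equations (6) and (7) give

$$\langle K_{ij},H[K_{il}]\rangle=a_{jl}\ne0\qquad(i,j,l\text{ distinct}).$$

For $S\succ0$, the diagonal constraint applied to $T'$ now makes all $\nu_{ij}$ equal. Hence $T(S)\in\operatorname{span}(S,A_P)$. Projecting onto $\mathcal V$ shows that $T(S)$ is parallel to $\pi S$. Varying the frame gives this conclusion on an open set, which contradicts Lemma 7.

**Case (c).** This case is known (Heintze & Olmos, 1992), and we include a direct proof. Put $\Omega=P^\top\dot P$. For scalar $H$, Equation (3) becomes $\dot S=-\frac12[\Omega,S]$. Thus $\Phi_PS$ lies in the orthogonal conjugacy class of $S$, which is connected.

Conversely, suppose $T\perp\mathfrak h_PS$. Equation (4) gives $[\ell_S,\ell_T]=0$. For skew-symmetric $K$, we have $\ell_S[PK]=\frac12P(SK+KS)$, and therefore

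$$[\ell_S,\ell_T][PK]=\tfrac14P\big[[S,T],K\big].$$

The Lie algebra of skew-symmetric matrices has trivial center for $n\ge3$, so $[S,T]=0$. Hence $T$ is normal to the conjugacy class. The orbit consequently has the same dimension as the class and is open in it. It is also compact by (F4), so the two coincide. □

### A.5 Proof of Theorem 2

Let $g$ be compatible, with $\nabla g=PT$. On the open subset of $\mathcal N$ where $S\succ0$ and $w$ lies in the domain of $g$, the function $g\circ w$ is constant along horizontal fields. Its derivative along a vertical vector $\dot S$ is

$$\langle PT,H^{-1}[P\dot S]\rangle=(T,\dot S)_P.$$

The connection is analytic, so (F2) and (F3) give $T\perp\mathfrak h_PS$.

At a regular state, Theorem 4 identifies this orthogonal complement. It is $\mathbb RS$ in case (a) and $\operatorname{span}(S,A_P)$ in case (b). In case (c), it is the span of the eigenprojections $v_iv_i^\top$ of $S$. After multiplication by $P$, these spaces have as bases the gradients of the listed invariants:

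$$\nabla L=PS,\qquad \nabla\lVert G\rVert_*=H[P]=PA_P,\qquad \nabla\sigma_i(G)=\lambda Pv_iv_i^\top\ \ (H=\lambda I).$$

In local coordinates that include the invariants, all other partial derivatives of $g$ therefore vanish. This proves necessity.

Conversely, the same formulas show that a function of the invariants satisfies Equation (1) at regular states. Density and continuity extend the equation to the whole domain. □

## B Global twins and nonquadratic losses

We first construct the twins for balanced Hessians and then extend the unbalanced case.

*Proof of Proposition 3.* Let $\kappa$ be the common value of $\langle Q,H[Q]\rangle$ on $\mathrm{St}$. Since $\max_{Q\in\mathrm{St}}\langle Q,G\rangle=\lVert G\rVert_*$, the squared $H$-distance from $W$ to $\mathrm{St}$ is

$$\rho(W)=2L(W)-2\lVert G\rVert_*+\kappa.$$

We have $A_Q\succ0$, because $\lambda_{\min}(A)+\lambda_{\min}(B)=\lambda_{\min}(H)>0$. Every $Q\in\mathrm{St}$ is thus a full-rank state. For small $\delta>0$, the compact set $\{\rho\le\delta\}$ consists of full-rank states, and $\rho$ is smooth near it.

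Choose a nonzero smooth function $\chi$ with compact support in $(0,\delta)$, and set $g=L+\epsilon\chi(\rho)$. The perturbation is smooth and compactly supported, so $g$ is strongly convex for small $\epsilon>0$. Outside its support, the two gradients agree. On its support,

$$\nabla g=PT,\qquad T=(1+2\epsilon\chi'(\rho))S-2\epsilon\chi'(\rho)A_P.$$

By compactness, $T\succ0$ for small $\epsilon$.

The set where $\chi'(\rho)\ne0$ is open and nonempty. On a dense open subset of it, $S$ and $A_P$ are independent, so $T$ is not parallel to $S$. If $H$ is not scalar, Appendix A.2 shows that $[S,A_P]\ne0$ on a dense open subset. There $[S,T]\ne0$, so the gradients have no common basis of right singular vectors. □

*Proof of Theorem 5.* Define the *bracket rank* at a full-rank state as the dimension spanned there by the smooth sections of $W\mapsto\mathcal T_{P(W)}$ and their iterated brackets. By (F3), both $\nabla L$ and the gradient of any compatible function are orthogonal to this span. The two gradients are therefore parallel wherever the bracket rank is at least $mn-1$.

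For part 1, let $H$ be the Hessian at the critical point, and let $J$ be the local inverse of $\nabla L$. Then $DJ(0)=H^{-1}$, and $DJ\succ0$ near zero. Parametrize states by $J(\epsilon PS)$. For $\epsilon>0$, the state velocity lies in $\mathcal T_P$ exactly when

$$\big\langle PT,\ DJ(\epsilon PS)[\dot PS+P\dot S]\big\rangle=0\qquad\text{for all }T\in\mathrm{Sym}. \tag{9}$$

Positive definiteness determines $\dot S$ uniquely as a linear function of $\dot P$. This function is smooth in $(P,S,\epsilon)$, including at $\epsilon=0$.

Use Equation (9) to lift finitely many analytic vector fields that span the tangent spaces of $\mathrm{St}$. At $\epsilon=0$, these are horizontal fields for the quadratic with Hessian $H$. By (F2) and Theorem 4(a), they and their brackets span $mn-1$ dimensions at each point of the compact set $\{(P,S):\lVert S\rVert_F=1\}$.

By compactness, finitely many brackets suffice, and the rank remains at least $mn-1$ for $0<\epsilon<\epsilon_0$. For $S\succ0$, the parametrization is a local diffeomorphism. Thus the bracket rank is at least $mn-1$ at every nearby full-rank state with $\lVert G\rVert_F<\epsilon_0$. This proves part 1.

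For part 2, $\nabla L$ is an analytic diffeomorphism of $\mathbb R^{m\times n}$. Every component of the full-rank states therefore meets the neighborhood from part 1. The vector fields $\Pi_{P(W)}E_{ab}$, where the $E_{ab}$ are the matrix units, are analytic and span $\mathcal T_{P(W)}$. On each component, some minor of order $mn-1$ formed from these fields and their brackets is a nonzero analytic function. The gradients are thus parallel on a dense set, and everywhere by continuity.

A global twin $g$ is consequently constant on each level set of $L$, since these sets are connected. Write $g=\phi\circ L$, where $\phi$ is continuous, and continuously differentiable above the minimum value. On each level set above the minimum, the gradient of $L$ takes every direction, so the set contains a full-rank state. At that state, $\phi'(L)S\succ0$. Hence $\phi'>0$. □

*Proof of Corollary 6.* Let $P$ be the polar factor of $M=\nabla L(W)+M_0$. The fields $\Pi_PE_{ab}$ and their brackets in $W$ are jointly analytic in $(W,M_0)$ wherever $M$ has full rank. In the coordinates $(W,M)$, this set is the product of the domain of $L$ with the full-rank matrices. It has one component if $m>n$ and two if $m=n$.

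Let $W_0$ be the state in the hypothesis. For $M_0=-\nabla L(W_0)$, the tilted loss has a critical point at $W_0$, and its gradient takes every sufficiently small value nearby. The proof of Theorem 5 thus gives a point of bracket rank at least $mn-1$ in each component.

By analyticity, the pairs $(W,M_0)$ of smaller bracket rank form a null set. By Fubini's theorem, for almost every $M_0$, the corresponding states form a null set. The gradients are parallel outside that set, and hence everywhere by continuity. □
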